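\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\E{\mathbb{E}}
\def\Err{\mathcal{E}}
\def\rmax{\rho_{\max}}

\title{\LARGE \bf Nonuniform Line Coverage with Uncalibrated Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ mobile agents that must cover a line segment optimally with respect to an unknown density field, and ask what they lose if their sensors have never been calibrated against each other. Each agent sees the field multiplied by its own unknown gain, plus bounded noise. The agents keep their order and take at most three samples per step between their neighbors; travel and communication are not counted as steps. For gains in a fixed interval, and fields that are bounded above and below and have bounded derivative, we show that the per-agent squared distance to the optimal configuration, summed over $T$ steps, has minimax order
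\[ 1+n\log\Bigl(1+\sqrt{T/n^3}\Bigr). \]
It thus grows as a square root until time $n^3$ and logarithmically afterwards. For large $n$ this order is attained by parking a few agents at the ends of the segment and shifting the whole formation back and forth. We also show that the memoryless protocol of Davison, Leonard, Olshevsky and Schwemmer tolerates unknown gains. When $n$ is known within a factor of two, its error after $t\ge n^3$ steps is $O(n/t)$, improving their bound of $O(n^5/t)$. In our model, no convergent protocol has a better worst-case asymptotic order.
\end{abstract}

\section{Introduction}

Networks of mobile sensors are attractive largely because their members can be cheap and numerous. Cheap sensors, however, seldom agree. Two vehicles passing over the same ground may report readings that differ by a persistent factor, and no amount of averaging by either vehicle removes the discrepancy. It is therefore useful to know which cooperative tasks can be performed without calibration, and at what price.

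This paper answers the question for nonuniform coverage on a line. A density field $\rho$ describes how hard each point of a segment is to traverse, and $n$ agents seek the positions that minimize the worst $\rho$-weighted distance from a point to its nearest agent. The standard example is a team of vehicles guarding a border of varying roughness.

The question is prompted by the protocol of Davison, Leonard, Olshevsky and Schwemmer \cite{DLOS}, which reaches optimal coverage from three noisy samples of $\rho$ per agent and step. Two features of that protocol stand out. First, an agent only compares its own reading on the left with its own reading on the right, so an unknown gain in its sensor should do no harm. Second, the agents never pass one another. A well-placed agent therefore stays in one part of the segment, and a slow trend in the field looks almost exactly like a slow trend in the gains. To tell the two apart, the network must either chain together many short-range comparisons or deliberately leave the positions it is trying to reach.

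We briefly describe the closest earlier work. Distributed coverage of a known field is treated in \cite{Cortes} and, on the line, in \cite{LO}. For noisy samples on the line, \cite{DLOS} bounds the per-agent squared error by $O(n^5/t)$ and asks for a better guarantee; we know of no published improvement. Regret upper bounds for coverage of an unknown field under Gaussian process models appear in \cite{Wei,Prajapat,Zhang}, and \cite{McDonald} allows data of differing fidelity. To our knowledge, none of these treats unknown gains. Blind calibration is studied as a task in itself in \cite{Balzano,Stankovic}, and the accumulation of error along a chain of relative measurements is analyzed in \cite{Barooah}. In our problem the measurement geometry is chosen adaptively and is itself the quantity being penalized.

We borrow two ideas. Separating detector gains from a scene by observing shifted copies of the scene is a classical technique in astronomical imaging \cite{Kuhn}. Bounding the Fisher information gathered by a controller in terms of its regret, and then applying the van Trees inequality \cite{Gill}, is the method of \cite{Keskin,Ziemann}; see \cite{Simchowitz,Liu} for related results on square-root and logarithmic regret in linear-quadratic control.

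Our main result determines the minimax cumulative error of line coverage with uncalibrated sensors, up to constant factors, for every network size and every horizon. The lower bound holds even for centralized protocols. The upper bound uses one sample per agent and step, together with occasional messages between neighbors. We also prove that, in the long run, the protocol of \cite{DLOS} is better than its known guarantee by a factor of order $n^4$, and that this makes it order-optimal when the gains are unknown.

Section~\ref{sec:background} sets up the model and summarizes the results. Section~\ref{sec:main} gives the protocols, the theorems and their proofs. Section~\ref{sec:discussion} discusses the assumptions.

\section{Background and summary of our results}\label{sec:background}

There are $n\ge2$ agents, whose positions at step $t=0,1,\dots$ satisfy
\begin{equation}\label{eq:order}
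0=x_0^{(t)}\le x_1^{(t)}\le\cdots\le x_n^{(t)}\le x_{n+1}^{(t)}=1 .
\end{equation}
The field $\rho:[0,1]\to[1,\rmax]$ is differentiable with $|\rho'|\le\Lambda$, and $F(x)=\int_0^x\rho(z)\,dz$. For any ordered configuration, let the weight $\kappa_i$ of gap $i$ be $2$ for the two end gaps and $1$ for the others. The coverage metric is
\[
\Phi(x)=\max_{z\in[0,1]}\min_{1\le k\le n}|F(z)-F(x_k)|
=\max_{0\le i\le n}\frac{\kappa_i}{2}\bigl(F(x_{i+1})-F(x_i)\bigr).
\]
Its minimum is $\Phi^*=F(1)/(2n)$, attained at the configuration $x^*$ defined by $F(x_k^*)=F(1)(k-\frac12)/n$ \cite[Lemma 2]{LO}.

Agent $k$ has a fixed, unknown gain $a_k\in[1,a_{\max}]$. When it samples the point $z$ it obtains
\[ \widehat\rho_k(z)=a_k\rho(z)+w . \]
Each noise $w$ has mean zero, satisfies $|w|\le M$, and is independent of the other noises and of all choices made before it is drawn. Samples are assumed nonnegative, so they lie in $[0,B]$ with $B=a_{\max}\rmax+M$. The measurement model of \cite{DLOS} is the case $a_1=\cdots=a_n=1$. An \emph{instance} consists of a field, a vector of gains and the noise distributions.

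The parameters $\rmax>1$, $a_{\max}>1$, $\Lambda>0$ and $M>0$ are fixed and known. Constants $C$, and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on these four parameters.

At each step, a \emph{protocol} chooses a configuration satisfying \eqref{eq:order}, after which each agent $k$ takes at most three samples in $[x_{k-1}^{(t)},x_{k+1}^{(t)}]$. All choices may be randomized and may depend on $n$ and on all earlier samples of all agents. Time counts sampling steps only. We measure performance by
\[
\Err(t)=\E\Bigl[\frac1n\|x^{(t)}-x^*\|_2^2\Bigr],
\qquad
\Err_\Phi(t)=\E\Bigl[\Bigl(\frac{\Phi(x^{(t)})}{\Phi^*}-1\Bigr)^2\Bigr].
\]
The first is the error studied in \cite{DLOS}, and the second is the squared relative loss of coverage. A protocol judged at a single known time could spend all earlier steps calibrating, so we also consider these errors summed over time.

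The rate that governs the problem is
\[
\psi(t)=\min\Bigl\{\frac1{\sqrt{nt}},\ \frac nt\Bigr\},
\]
whose two branches meet at $t=n^3$. We will show that both errors can be kept at $O(\psi(t))$ for all $t\ge 2$, and that no protocol improves the resulting cumulative error by more than a constant factor.

For comparison, suppose that the gains are known and all gaps have length $O(1/n)$. Take one uniform sample in each gap, divide it by the gain, multiply it by the gap length, and add over the sample points to the left of $z$. This estimates $F(z)$ without bias and with variance $O(1/n)$, so $t$ steps give mean squared error $O(1/(nt))$. With unknown gains the long-run error $n/t$ is larger by a factor of $n^2$, and it increases as agents are added.

\section{Nonuniform line coverage with uncalibrated sensors}\label{sec:main}

We first explain the idea informally. An agent that reads the field at two places can cancel its gain by taking a ratio, and so learns the slope of $\log\rho$ between them. If the places are $r$ gaps apart and each is sampled $\tau$ times, the slope per gap is learned with variance about $1/(r^2\tau)$. Adding the slopes found by all the agents recovers $\log\rho$, up to an irrelevant constant, with variance $n/(r^2\tau)$.

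An agent at rest has $r=1$. To obtain a longer baseline without opening a hole in the coverage, we lay out posts for only $n-r+1$ agents and park the other $r-1$ at the right end of the segment. Later every agent moves $r-1$ posts to the left, so that the spare agents are at the left end. This costs a squared error of about $(r-1)^2/n^2$. Balancing the two errors gives $r\approx(n^3/\tau)^{1/4}$, and the shifting stops once $\tau$ reaches $n^3$.

\subsection{A formal statement of the protocols}

The \emph{shifting protocol} runs in epochs $j=0,1,\dots$. Epoch $j$ lasts $2\tau$ steps, where $\tau=2^j$, and uses the integers
\[
r=\bigl\lceil (n^3/\tau)^{1/4}\bigr\rceil,\qquad N=n-r+1,\qquad b=\bigl\lceil\sqrt{n/\tau}\,\bigr\rceil .
\]
We assume $n\ge16$, so that $N\ge n/2$. The epoch starts with a field estimate $\sigma:[0,1]\to[1/\rmax,\rmax]$, with $\sigma\equiv1$ in epoch $0$. The \emph{posts} of $\sigma$ are defined by
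\[
\int_0^{p_i}\sigma=\frac{i-\frac12}{N}\int_0^1\sigma,\qquad i=1,\dots,N .
\]
Put $p_i=0$ for $i\le0$ and $p_i=1$ for $i>N$, and define the \emph{cells} $I_i=[p_i,p_{i+1}]$. The cells $I_0,\dots,I_N$ tile the segment, and every other cell is a single endpoint. The epoch has three parts.

\begin{enumerate}
\item For $\tau$ steps, agent $k$ stands at $p_k$ and at each step samples a fresh uniform point of $I_k$. Let $\overline R_k$ be the average of these samples.
\item For $\tau$ steps, agent $k$ stands at $p_{k-r+1}$ and samples $I_{k-r}$ in the same way. Let $\overline L_k$ be the average.
\item The agents are divided into groups of consecutive indices, each of size between $b$ and $2b-1$. With $\varphi(y)=\log\max\{y,\frac12\}$, an agent $k$ in group $G$ sets
\[
D_k=\varphi\Bigl(\frac1{|G|}\sum_{l\in G}\overline R_l\Bigr)-\varphi\Bigl(\frac1{|G|}\sum_{l\in G}\overline L_l\Bigr).
\]
For $0\le i\le N$, let $\widehat\ell_i$ be the point of $[-\log\rmax,\log\rmax]$ nearest to $\frac1r\sum_{k=1}^iD_k$. The next estimate $\sigma'$ equals $\exp(\widehat\ell_i)$ on $I_i$.
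\end{enumerate}
The groups serve only to reduce the bias of the logarithm in early epochs. They are single agents once $\tau\ge n$.

Part 3 needs no coordinator if the agents know $n$ and their own indices. The sums are computed by passing running totals along the line. Each cell is then described by its endpoints, its value of $\sigma'$ and the $\sigma'$-mass to its left. Circulating these records and the total mass lets every agent find its two new posts. This takes $O(n)$ rounds of exchanges between neighbors per epoch, with $O(1)$ numbers stored by each agent.

We also analyze the \emph{randomized scalar coverage protocol} of \cite{DLOS}, which uses no messages and stores no past samples. Agent $k$ samples a uniform point of its left gap and multiplies the result by the length of that gap to obtain $L_k$. It obtains $R_k$ from its right gap in the same way, samples its own location, and updates
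\begin{equation}\label{eq:dlos}
x_k^{(t+1)}=x_k^{(t)}-\frac{U^2}{8U^2B^2+t}\;\widehat\rho_k\bigl(x_k^{(t)}\bigr)\,\bigl(\kappa_{k-1}L_k-\kappa_kR_k\bigr).
\end{equation}
Here $U\ge n$ is known to all agents. This is the update and stepsize of \cite[Theorem 1]{DLOS}, with $B$ in place of their bound $\rmax+M$ on a sample.

\subsection{Main results}

\begin{thm}\label{thm:minimax}
For all $n\ge2$ and $T\ge1$,
\[
\inf_{\rm protocols}\ \sup_{\rm instances}\ \sum_{t=0}^{T-1}\Err(t)\ \asymp\ 1+n\log\Bigl(1+\sqrt{T/n^3}\Bigr),
\]
and the same holds with $\Err_\Phi$ in place of $\Err$. Moreover, every protocol for which $\Err(t)\to0$ on each instance satisfies
\[
\liminf_{t\to\infty}\ t\sup_{\rm instances}\Err(t)\ \ge\ c_M\,n ,
\]
where $c_M>0$ depends only on $M$.
\end{thm}

Since $c_M$ does not depend on $a_{\max}$, an arbitrarily small uncertainty in the gains eventually costs the full rate $n/t$. The upper bound comes from the next two theorems. Neither protocol needs to know $T$.

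\begin{thm}\label{thm:shift}
There is a constant $n_0$ such that, for $n\ge n_0$ and every instance, the shifting protocol satisfies $\Err_\Phi(t)\lesssim1$ for $t=0,1$, and
\[ \Err(t)\lesssim\Err_\Phi(t)\lesssim\psi(t)\qquad\text{for all }t\ge2 . \]
\end{thm}

\begin{thm}\label{thm:dlos}
Let $n\ge2$ and $n\le U\le2n$. For every instance and every ordered initial configuration, the protocol \eqref{eq:dlos} converges to $x^*$ with probability one. It satisfies $\Err(t)\lesssim n^2/t$ for all $t\ge1$, and
\[ \Err(t)\lesssim n/t\qquad\text{for all }t\ge n^3 . \]
\end{thm}

\subsection{Proofs}

We prove Theorems~\ref{thm:shift} and~\ref{thm:dlos} first, and then the lower bound that completes Theorem~\ref{thm:minimax}. We start by checking that both protocols fit the model and by relating the two errors.

\begin{prop}\label{prop:basic}
Both protocols satisfy \eqref{eq:order}, and their agents sample only between their neighbors. For every protocol, $\Err(t)\lesssim\Err_\Phi(t)\lesssim n^3\Err(t)$.
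\end{prop}

\begin{proof}
In the shifting protocol the posts are ordered, and an agent samples its right gap in part 1 and its left gap in part 2. In \eqref{eq:dlos} the stepsize is at most $1/(8B^2)$ and samples lie in $[0,B]$. Hence, as in \cite{DLOS}, an agent crosses at most a quarter of the gap into which it moves, and the order is preserved.

Now let $x$ be ordered with $\Phi(x)=(1+\epsilon)\Phi^*$. Adding the gaps to the left of $x_k$ gives $F(x_k)\le(1+\epsilon)F(x_k^*)$. Adding those to the right gives $F(1)-F(x_k)\le(1+\epsilon)(F(1)-F(x_k^*))$. Thus $|x_k-x_k^*|\le|F(x_k)-F(x_k^*)|\le\epsilon\rmax$, which is the first inequality. The second follows from $\Phi(x)-\Phi^*\le\rmax\|x-x^*\|_2$ and $\Phi^*\ge1/(2n)$.
\end{proof}

Consider one epoch of the shifting protocol. Let $m_i$ be the mean of $\rho$ on $I_i$, or its value there if $I_i$ is a point, and put $\ell_i=\log m_i$. The first lemma shows that the epoch recovers all the $\ell_i$ up to a common constant.

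\begin{lem}\label{lem:estimate}
Let $\zeta=\max_{0\le i\le N}|\widehat\ell_i-(\ell_i-\ell_0)|$. Then $\E\zeta^2\lesssim\psi(\tau)$.
\end{lem}

\begin{proof}
Condition on the earlier epochs. Every cell has length at most $\rmax^2/N$, so
\begin{equation}\label{eq:lip}
|\ell_{i+1}-\ell_i|\lesssim 1/n\qquad\text{for all integers }i .
\end{equation}
For a group $G$, let $D_G^0$ be the value that $D_k$, $k\in G$, would take if the two group averages were replaced by their means. These means are at least $1$, so
\[
D_G^0=\log\frac{\sum_{l\in G}a_lm_l}{\sum_{l\in G}a_l}-\log\frac{\sum_{l\in G}a_lm_{l-r}}{\sum_{l\in G}a_l}.
\]
The gains enter only as averaging weights. Since $|G|-1\le2(b-1)$, \eqref{eq:lip} gives
\begin{equation}\label{eq:group}
|D_G^0-(\ell_k-\ell_{k-r})|\lesssim (b-1)/n\qquad\text{for }k\in G .
\end{equation}

For $\mu\ge1$ and $y\ge0$ we have
\[
|\varphi(y)-\log\mu|\le2|y-\mu|,\qquad
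\Bigl|\varphi(y)-\log\mu-\frac{y-\mu}{\mu}\Bigr|\le6(y-\mu)^2 .
\]
The second bound is Taylor's theorem when $y\ge\frac12$, and follows from the first when $y<\frac12$. Each group average has variance at most $B^2/(b\tau)$. The errors $\xi_G=D_k-D_G^0$ are therefore independent across groups and satisfy $|\E\xi_G|+\E\xi_G^2\lesssim1/(b\tau)$.

Let $G(k)$ be the group of agent $k$. The sum $\sum_{k\le i}(\xi_{G(k)}-\E\xi_{G(k)})$ is affine in $i$ along each group, so its largest absolute value occurs at the end of a group. By Doob's maximal inequality, the expected square of this largest value is at most
\[ 4\sum_G|G|^2\,\E\xi_G^2\lesssim n/\tau . \]
The means $\E\xi_{G(k)}$ add up in absolute value to $O(n/(b\tau))$, and the errors \eqref{eq:group} add up to $O(b-1)$. Both are $O(\sqrt{n/\tau})$ by the choice of $b$. Hence
\[
\E\max_{0\le i\le N}\Bigl|\sum_{k=1}^i\bigl(D_k-(\ell_k-\ell_{k-r})\bigr)\Bigr|^2\lesssim\frac n\tau .
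\]
The remaining sum telescopes. By \eqref{eq:lip},
\[
\frac1r\sum_{k=1}^i(\ell_k-\ell_{k-r})=\frac1r\sum_{k=0}^{r-1}(\ell_{i-k}-\ell_{-k})=\ell_i-\ell_0+O\Bigl(\frac{r-1}{n}\Bigr).
\]
Since $|\ell_i-\ell_0|\le\log\rmax$, the truncation in the definition of $\widehat\ell_i$ cannot increase the error. We conclude that
\begin{equation}\label{eq:balance}
\E\zeta^2\lesssim\frac{(r-1)^2}{n^2}+\frac{n}{r^2\tau}\le2\psi(\tau).
\end{equation}
For the last inequality, each term is at most $(n\tau)^{-1/2}$ when $\tau<n^3$, and $r=1$ otherwise.
\end{proof}

Treating $\rho$ as constant on each cell introduces a relative error of order $1/n$. This is harmless until time $n^3$. After that, we will see that it is reduced from one epoch to the next, because the new posts lie close to the old ones.

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
For posts $p=(p_1,\dots,p_N)$ and a positive function $h$, define the imbalance
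\[
\gamma_h(p)=\max_{0\le i\le N}\Bigl|\kappa_iN\,\frac{\int_{I_i}h}{\int_0^1h}-1\Bigr|,
\]
where $\kappa_0=\kappa_N=2$. Two facts follow directly from the definition.
\begin{itemize}
\item[(a)] If $p$ are the posts of $\sigma$ and $\log(h/\sigma)$ is within $\epsilon$ of a constant, then $\gamma_h(p)\le e^{2\epsilon}-1$.
\item[(b)] For $1\le i\le N$, the ratio $\int_0^{p_i}h\big/\int_0^1h$ is within $\gamma_h(p)$ of $(i-\frac12)/N$.
\end{itemize}
All $N$ posts are occupied throughout an epoch. Therefore, during the epoch,
\begin{equation}\label{eq:phi}
0\le\frac{\Phi(x^{(t)})}{\Phi^*}-1\le\bigl(1+\gamma_\rho(p)\bigr)\frac nN-1\le2\gamma_\rho(p)+\frac{2(r-1)}n .
\end{equation}
By (a), this is $O(1)$ in epoch $0$, which consists of the steps $t=0,1$. In any later epoch $t<4\tau$, so $\psi(\tau)\le4\psi(t)$. In view of \eqref{eq:balance}, \eqref{eq:phi} and Proposition~\ref{prop:basic}, it suffices to show that $\E\gamma_\rho(p)^2\lesssim\psi(\tau)$ in every epoch $j\ge1$.

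Consider an epoch with parameter $\tau$ and posts $p$, and let $p'$ be the posts of the next epoch. Let $\overline\rho$ be the function equal to $m_i$ on $I_i$. Then $\log(\overline\rho/\sigma')$ is within $\zeta\le2\log\rmax$ of $\ell_0$, and $|\rho-\overline\rho|\lesssim1/n$. By (a),
\begin{equation}\label{eq:imbalance}
\gamma_{\overline\rho}(p')\lesssim\zeta,\qquad\gamma_\rho(p')\lesssim\zeta+1/n .
\end{equation}
If $\tau<n^3$, then $n^{-2}\le\psi(\tau)\le2\psi(2\tau)$, and Lemma~\ref{lem:estimate} gives $\E\gamma_\rho(p')^2\lesssim\psi(2\tau)$. This proves the required bound up to and including the first epoch with $\tau\ge n^3$.

Now let $\tau\ge n^3$, so that both $p$ and $p'$ consist of $n$ posts. Put $\delta=\|p-x^*\|_\infty$, $\delta'=\|p'-x^*\|_\infty$ and $\overline F(x)=\int_0^x\overline\rho$. The function $\overline F-F$ vanishes at $0$, at $1$ and at every $p_i$, and has Lipschitz constant $O(1/n)$. Thus
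\[ |\overline F(p_i')-F(p_i')|\lesssim|p_i'-p_i|/n\le(\delta+\delta')/n . \]
Combining this with the first bound in \eqref{eq:imbalance}, with (b), and with $\rho\ge1$, we get
\begin{equation}\label{eq:contract}
\gamma_\rho(p')\lesssim\zeta+\delta+\delta',\qquad \delta'\lesssim\zeta+(\delta+\delta')/n .
\end{equation}
If $n_0$ is large enough, the second bound yields $\delta'\le C\zeta+\delta/4$. Since $\psi(2\tau)=\psi(\tau)/2$, Lemma~\ref{lem:estimate} then gives
\[
\frac{\E\delta'^2}{\psi(2\tau)}\le C+\frac14\,\frac{\E\delta^2}{\psi(\tau)} .
\]
The ratio $\E\delta^2/\psi(\tau)$ is $O(1)$ in the first epoch with $\tau\ge n^3$, because $\delta\le\rmax\gamma_\rho(p)$ by (b). It therefore remains $O(1)$ in all later epochs. The first bound in \eqref{eq:contract} now gives $\E\gamma_\rho(p')^2\lesssim\psi(2\tau)$.
\end{proof}

We turn to the protocol \eqref{eq:dlos}. The plan is to obtain rough moment bounds from Lyapunov functions that cancel the gains, and then to use those bounds to control the error made by linearizing around $x^*$.

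It is convenient to index time by $s=t+8U^2B^2$, so that the stepsize is $\eta_s=U^2/s$. Put $u_k=F(x_k)-F(x_k^*)$, with $u_0=u_{n+1}=0$, and $d_k=u_{k+1}-u_k$. Define the symmetric $n\times n$ matrix $A$ by
\[ (Au)_k=\kappa_{k-1}d_{k-1}-\kappa_kd_k,\qquad\text{so that}\qquad u^TAu=\sum_{k=0}^n\kappa_kd_k^2 . \]
Its eigenvectors have entries $\sin(j\pi(k-\frac12)/n)$, and its eigenvalues are $\lambda_j=4\sin^2(j\pi/(2n))$ for $1\le j\le n$. In particular,
\begin{equation}\label{eq:spectrum}
\lambda_j\le4,\qquad n^2\lambda_j\ge\max\{8,4j^2\}.
\end{equation}
Given the past, the moves $\Delta_k=x_k(s+1)-x_k(s)$ of the different agents are independent. Since $\kappa_k(F(x^*_{k+1})-F(x_k^*))$ does not depend on $k$, and $x_{k+1}-x_k\le\rmax/n+|d_k|$, they satisfy
\begin{equation}\label{eq:moves}
\E[\Delta_k\mid\text{past}]=-\eta_sa_k^2\rho(x_k)(Au)_k,\qquad
\Delta_k^2\lesssim\eta_s^2\bigl(n^{-2}+d_{k-1}^2+d_k^2\bigr).
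\end{equation}

For $p\in\{2,4\}$ define
\[
V_p=\sum_{k=1}^n\frac1{a_k^2}\int_{x_k^*}^{x_k}\frac{(F(z)-F(x_k^*))^{p-1}}{\rho(z)}\,dz,
\qquad Y_p=\sum_{k=1}^nu_k^{p-1}(Au)_k .
\]
The substitution $y=F(z)-F(x_k^*)$ shows that $\|u\|_p^p/(pB^2)\le V_p\le\|u\|_p^p/p$. We have $Y_2\ge\lambda_1\|u\|_2^2$, and summation by parts gives
\[
Y_4=\sum_{k=0}^n\kappa_k(u_k^2+u_ku_{k+1}+u_{k+1}^2)\,d_k^2\ge\frac34\sum_{k=0}^n\kappa_k(u_{k+1}^2-u_k^2)^2\ge\frac34\lambda_1\|u\|_4^4 .
\]
These bounds and the formula for $Y_4$ imply
\begin{equation}\label{eq:Y}
\eta_sY_p\ge\frac{16}{s}V_p,\qquad
Y_4\ge\frac12\sum_{k}(u_k^2+u_{k+1}^2)d_k^2\ge\frac14\sum_kd_k^4 .
\end{equation}

Expand each summand of $V_p$ to first order in $\Delta_k$. By \eqref{eq:moves}, the first-order terms have total conditional mean $-\eta_sY_p$. The remainder is $O(\Delta_k^2)$ for $p=2$ and $O(u_k^2\Delta_k^2+\Delta_k^4)$ for $p=4$. Using \eqref{eq:moves} and \eqref{eq:Y}, we find a constant $C_0$ such that
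\begin{align}
\E[V_2(s+1)\mid\text{past}]&\le V_2-\eta_sY_2+C_0\eta_s^2\bigl(Y_2+n^{-1}\bigr),\label{eq:V2}\\
\E[V_4(s+1)\mid\text{past}]&\le V_4-\eta_sY_4+C_0\eta_s^2\bigl(Y_4+n^{-2}\|u\|_2^2+n^{-3}\eta_s^2\bigr).\label{eq:V4}
\end{align}

Let $s_0$ be the first time at which $C_0\eta_s\le\frac14$, so that $s_0\asymp n^2$. In the next two lemmas $S\ge s_0$ is an arbitrary time, sums over $s$ run over the times $s_0\le s<S$, and $\omega_s=(s/S)^8$. We call $H$ an \emph{envelope} if it is a polynomial of degree at most four, with nonnegative coefficients that may depend on $n$, such that
\[ H(\eta)\gtrsim\eta+n\eta^2\ \text{ on }(0,1],\qquad \E\|u(s)\|_2^2\lesssim H(\eta_s)\ \text{ for all }s\ge s_0 . \]

\begin{lem}\label{lem:moments}
We have
\begin{equation}\label{eq:m2}
\E\|u(S)\|_2^2+\sum_s\omega_s\eta_s\E Y_2(s)\lesssim n\eta_S ,
\end{equation}
so that $n\eta$ is an envelope. For every envelope $H$,
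\begin{equation}\label{eq:m4}
\E\|u(S)\|_4^4+\sum_s\omega_s\eta_s\E Y_4(s)\lesssim\eta_SH(\eta_S).
\end{equation}
\end{lem}

\begin{proof}
Put $\beta_2(s)=n\eta_s$ and $\beta_4(s)=\eta_sH(\eta_s)$. From \eqref{eq:Y}--\eqref{eq:V4} and $\eta_s\le4n^2/s$ we get, for $s\ge s_0$,
\[
\E V_p(s+1)+\frac{\eta_s}4\E Y_p(s)\le\Bigl(1-\frac8s\Bigr)\E V_p(s)+\frac Cs\beta_p(s).
\]
Multiply by $(s+1)^8$, use $(s+1)^8(1-8/s)\le s^8$, and sum over $s$. Since $V_p(s_0)\lesssim n$ and $s_0/S\lesssim\eta_S$,
\[
\E V_p(S)+\sum_s\omega_s\eta_s\E Y_p(s)\lesssim n\eta_S^8+\sum_s\frac{\omega_s\beta_p(s)}{s}.
\]
The first term on the right is $O(\beta_p(S))$. So is the second, because $\beta_p(s)\le(S/s)^5\beta_p(S)$ and $\sum_ss^{-1}(s/S)^3\le1$.
\end{proof}

The next lemma turns an envelope into a better bound.

\begin{lem}\label{lem:bootstrap}
For every envelope $H$,
\[
\E\|u(S)\|_2^2\lesssim\eta_S+n\eta_S^2+\bigl(\eta_S\log^2n+n^2\eta_S^3\bigr)H(\eta_S).
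\]
\end{lem}

\begin{proof}
Let $K=\operatorname{diag}(a_k\rho(x_k^*))$ and $J=KAK$, and introduce the coordinates
\[ v_k=\frac{\rho(x_k^*)}{a_k}\int_{x_k^*}^{x_k}\frac{dz}{\rho(z)} . \]
Then $|v_k|\asymp|u_k|$. Since $\rho$ is Lipschitz, $u=Kv+q$ with $|q_k|\lesssim u_k^2$. Expand $v_k$ to first order in $\Delta_k$. By \eqref{eq:moves}, the first-order term has conditional mean $-\eta_s(KAu)_k$. Write $\xi_k$ for its deviation from this mean, and $h_k$ for the Taylor remainder. We obtain
\begin{equation}\label{eq:linear}
v(s+1)=(I-\eta_sJ)v(s)+\xi(s)+h(s)-\eta_sJK^{-1}q(s),
\end{equation}
where $\xi_k^2+|h_k|\lesssim\eta_s^2(n^{-2}+d_{k-1}^2+d_k^2)$.

The diagonal entries of $K$ lie in $[1,B]$. By the Courant--Fischer theorem, the $j$th smallest eigenvalue of $J$ therefore lies in $[\lambda_j,4B^2]$. Recall also that $\eta_s\le1/(8B^2)$. Put
\[
P_s=\prod_{s<s'<S}(I-\eta_{s'}J),\qquad\chi_s=\sum_{s<s'<S}\eta_{s'}\ge U^2\log\frac S{s+1}.
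\]
On an eigenvector of $J$ with eigenvalue $\mu$, the matrix $P_s$ acts as a number in $[0,e^{-\mu\chi_s}]$. By \eqref{eq:spectrum} and the bound $\mu e^{-\mu\chi_s/4}\lesssim(1+\chi_s)^{-1}$, the operator and Frobenius norms satisfy
\[
\|P_s\|\lesssim\omega_s,\qquad
\|P_sJ\|\lesssim\frac{(s/S)^6}{1+\chi_s},\qquad
\|P_s\|_F^2\le\sum_{j=1}^n\Bigl(\frac{s+1}S\Bigr)^{8j^2}.
\]
Iterating \eqref{eq:linear} expresses $v(S)$ as the sum of four terms. The term coming from $v(s_0)$ has squared norm $O(n(s_0/S)^{16})=O(n\eta_S^2)$. We bound the other three in turn.

First, the variables $\xi_k(s)$ are conditionally centered, and conditionally independent across $k$. Hence
\[
\E\Bigl\|\sum_sP_s\xi(s)\Bigr\|_2^2\lesssim\frac1{n^2}\sum_s\eta_s^2\|P_s\|_F^2+\sum_s\omega_s^2\eta_s^2\,\E Y_2(s).
\]
Since $\eta_s=\eta_SS/s$ and $\sum_s((s+1)/S)^{8j^2-2}\le1+S/j^2$, the first part is $O(n^{-2}\eta_S^2(n+S))=O(\eta_S)$. Since $\omega_s\eta_s\le\eta_S$, the second part is $O(n\eta_S^2)$ by \eqref{eq:m2}.

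Second, \eqref{eq:Y} gives $\|h(s)\|_2\lesssim\eta_s^2(n^{-3/2}+Y_4(s)^{1/2})$. We have $\sum_s\omega_s\eta_s^2\le S\eta_S^2\lesssim n^2\eta_S$, and likewise $\sum_s\omega_s\eta_s^3\lesssim n^2\eta_S^2$. By the Cauchy--Schwarz inequality and \eqref{eq:m4},
\[
\E\Bigl\|\sum_sP_sh(s)\Bigr\|_2^2\lesssim n\eta_S^2+\Bigl(\sum_s\omega_s\eta_s^3\Bigr)\sum_s\omega_s\eta_s\E Y_4(s)\lesssim n\eta_S^2+n^2\eta_S^3H(\eta_S).
\]

Third, applying \eqref{eq:m4} at time $s$ gives $\E\|q(s)\|_2^2\lesssim\eta_sH(\eta_s)\le(S/s)^5\eta_SH(\eta_S)$. By Minkowski's inequality,
\[
\Bigl(\E\Bigl\|\sum_s\eta_sP_sJK^{-1}q(s)\Bigr\|_2^2\Bigr)^{1/2}\lesssim\sqrt{\eta_SH(\eta_S)}\ \sum_s\frac{\eta_s\,(s/S)^3}{1+\chi_s}.
\]
For $s<S/4$ we have $\chi_s\ge U^2\log2$, so these times contribute $O(\sum_ss^{-1}(s/S)^3)=O(1)$ to the last sum. For $s\ge S/4$ we use $\chi_{s-1}-\chi_s=\eta_s\le1$, which gives
\[ \frac{\eta_s}{1+\chi_s}\le2\log\frac{1+\chi_{s-1}}{1+\chi_s}. \]
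These bounds telescope to $O(\log n)$, because the stepsizes between $S/4$ and $S$ add up to $O(n^2)$. Adding the four terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dlos}]
By \eqref{eq:m4} with $H(\eta)=n\eta$, the series $\sum_S\E\|u(S)\|_4^4$ converges. Hence $u\to0$ with probability one.

Let $S=t+8U^2B^2$. If $S<s_0$ then $t\lesssim n^2$, and if in addition $t\ge n^3$ then $t\lesssim1$. In this case both claims follow from $\Err(t)\le1$. So assume $S\ge s_0$. Since $\Err(t)\le\E\|u(S)\|_2^2/n$, \eqref{eq:m2} gives $\Err(t)\lesssim\eta_S\lesssim n^2/t$.

Lemma~\ref{lem:bootstrap} with $H(\eta)=n\eta$ shows that
\[ H_1(\eta)=\eta+n\eta^2\log^2n+n^3\eta^4 \]
is an envelope. If $t\ge n^3$, then $\eta_S\le4/n$ and $H_1(\eta_S)\lesssim\eta_S\log^2n$. Applying the lemma again, now with $H_1$, we get
\[ \E\|u(S)\|_2^2\lesssim\eta_S+\frac{\log^4n}{n}\,\eta_S\lesssim\eta_S . \]
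Thus $\Err(t)\lesssim\eta_S/n\lesssim n/t$.
\end{proof}

It remains to prove the lower bound. We tilt the field and adjust the gains at the same time, so that an agent sampling at its own optimal position learns nothing about the tilt to first order.

Fix $\theta_0\in(0,1]$ with $e^{\theta_0}\le\min\{\rmax,a_{\max}\}$ and $e\theta_0\le\Lambda$. For $\theta\in[0,\theta_0]$ let $\rho_\theta(z)=e^{\theta z}$, let $x^*(\theta)$ be its optimal configuration, and put
\[ a_k(\theta)=\exp\Bigl(\int_\theta^{\theta_0}x_k^*(\theta')\,d\theta'\Bigr). \]
This choice gives
\begin{equation}\label{eq:blind}
\frac{\partial}{\partial\theta}\bigl(a_k(\theta)\rho_\theta(z)\bigr)=a_k(\theta)\rho_\theta(z)\,\bigl(z-x_k^*(\theta)\bigr).
\end{equation}
With $M_0=\min\{M,1\}$, let every noise have density $f(w)=M_0^{-1}\cos^2(\pi w/(2M_0))$ on $[-M_0,M_0]$. Each $\theta$ then defines a valid instance. Finally, draw $\theta$ from the density $\nu(\theta)=(2/\theta_0)\sin^2(\pi\theta/\theta_0)$. For a given protocol, let $\overline\Err(t)$ be the average of $\Err(t)$ over $\theta$, and let $W_t=\sum_{t'<t}\overline\Err(t')$.

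The last lemma says that a protocol can do much better than $n/t$ now only if it has accumulated a large error before.

\begin{lem}\label{lem:information}
There is $c_M>0$, depending only on $M$, such that for every protocol and every $t\ge0$,
\[ \overline\Err(t)\ge\frac{c_M}{\theta_0^{-2}+t/n+nW_t}. \]
\end{lem}

\begin{proof}
We first show that $g(\theta)=\frac1n\sum_kx_k^*(\theta)$ increases at a definite rate. Write $\alpha=(k-\frac12)/n$ and $x=x_k^*(\theta)$, so that $(1-\alpha)\int_0^xe^{\theta z}dz=\alpha\int_x^1e^{\theta z}dz$. Differentiating this identity and subtracting $x$ times the identity gives
\[
e^{\theta x}\frac{dx}{d\theta}=\alpha\int_x^1(z-x)e^{\theta z}dz+(1-\alpha)\int_0^x(x-z)e^{\theta z}dz
\ge\frac{\alpha(1-x)^2+(1-\alpha)x^2}2\ge\frac{\alpha(1-\alpha)}2 .
\]
The average of $\alpha(1-\alpha)$ over $k$ is at least $1/6$, so $g'\ge1/(12e)$.

We now carry out the van Trees argument for the estimator $\widehat g=\frac1n\sum_kx_k^{(t)}$. We may assume that every agent takes exactly three samples per step, since extra samples can be ignored. List the samples taken before step $t$ in order as $y_1,\dots,y_{3nt}$, and fix the protocol's internal randomness. The agent $k_i$ that takes sample $i$, and the point $z_i$ at which it does so, are then functions of $y_1,\dots,y_{i-1}$. The joint density of $\theta$ and $y$ is
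\[
Q(\theta,y)=\nu(\theta)\prod_if\bigl(y_i-\mu_i(\theta)\bigr),\qquad\mu_i(\theta)=a_{k_i}(\theta)\rho_\theta(z_i).
\]
It has bounded support, is continuously differentiable in $\theta$ with bounded derivative, and vanishes at $\theta=0$ and $\theta=\theta_0$. Its derivative vanishes wherever it does. Integrating by parts in $\theta$, and then averaging over the internal randomness, we obtain
\[
\E g'(\theta)=\E\bigl[(\widehat g-g(\theta))Z\bigr],\qquad
Z=\frac{\partial_\theta Q}{Q}=\frac{\nu'(\theta)}{\nu(\theta)}-\sum_i\mu_i'(\theta)\frac{f'(w_i)}{f(w_i)},
\]
where $w_i$ is the noise in sample $i$. Since $\E(\widehat g-g(\theta))^2\le\overline\Err(t)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
\overline\Err(t)\,\E Z^2\ge(12e)^{-2}.
\end{equation}

Each $f'(w_i)/f(w_i)$ has mean zero and is independent of $\theta$, of the internal randomness and of the earlier samples. The terms of $Z$ are therefore orthogonal, and
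\[ \E Z^2=\frac{4\pi^2}{\theta_0^2}+\frac{\pi^2}{M_0^2}\sum_i\E\,\mu_i'(\theta)^2 . \]
Every gap of $x^*(\theta)$ has length at most $e/n$. With $x_0^*=0$ and $x_{n+1}^*=1$, a point $z\in[x_{k-1},x_{k+1}]$ thus satisfies
\[ |z-x_k^*|\le\frac en+|x_{k-1}-x_{k-1}^*|+|x_{k+1}-x_{k+1}^*| . \]
By \eqref{eq:blind} and $a_k(\theta)\rho_\theta\le e^2$, the samples of step $t'$ contribute at most an absolute constant times $1/n+n\overline\Err(t')$ to $\sum_i\E\mu_i'(\theta)^2$. Summing over $t'<t$ and substituting in \eqref{eq:vt} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $X=\sqrt{T/n^3}$. By Proposition~\ref{prop:basic}, it suffices to prove the upper bound for $\Err_\Phi$ and the lower bound for $\Err$.

For $n\ge n_0$ we use Theorem~\ref{thm:shift}. The sum $\sum_{t=1}^T\psi(t)$ is at most $2nX$ if $X\le1$, and at most $2n+2n\log X$ if $X>1$. In both cases it is $O(n\log(1+X))$. For $n<n_0$ we use \eqref{eq:dlos} with $U=n$. Theorem~\ref{thm:dlos} and Proposition~\ref{prop:basic} then give $\sum_{t<T}\Err_\Phi(t)\lesssim1+\log T$, which is the claimed order for bounded $n$.

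For the lower bound, the worst-case cumulative error is at least $W_T$. Lemma~\ref{lem:information} at $t=0$ gives $W_T\gtrsim1$. Hence $\theta_0^{-2}+nW_t\lesssim nW_T$ for all $t<T$, and summing the lemma over $t$ yields
\[
W_T\gtrsim\sum_{t=0}^{T-1}\frac1{nW_T+t/n}\ge n\log\Bigl(1+\frac T{n^2W_T}\Bigr).
\]
If $W_T\le nX$, the right side is at least $n\log(1+X)$. Otherwise $W_T>nX\ge n\log(1+X)$. In either case $W_T\gtrsim1+n\log(1+X)$.

Finally, suppose that $\Err(t)\to0$ on each instance. Then $\overline\Err(t)\to0$ by dominated convergence, so $W_t/t\to0$. Lemma~\ref{lem:information} now gives $\liminf_{t\to\infty}t\,\overline\Err(t)\ge c_Mn$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Two features of the model deserve comment. The first is that the agents keep their order. This is what lets each of them rely on fixed neighbors in \cite{DLOS}, and it is also what makes calibration expensive. If agents could be permuted at will, a random permutation would leave $\Phi$ unchanged while giving every gap the same expected gain, and our lower bound for $\Err_\Phi$ would not apply.

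The second is that only sampling takes time. Charging for travel or communication leaves the lower bounds intact. The protocol \eqref{eq:dlos} sends no messages and moves each agent only within its adjacent gaps, so the long-run rate $n/t$ does not rely on fast relays or long moves. The square-root phase of Theorem~\ref{thm:shift} does use both, although only $O(\log T)$ times in $T$ steps. We leave open the minimax error for $T\le n^3$ when messages advance one agent per step and speeds are bounded, and the minimax regret when the coverage loss $\Phi/\Phi^*-1$ is summed without being squared.

\begin{thebibliography}{99}
\bibitem{DLOS} P. Davison, N. E. Leonard, A. Olshevsky, and M. Schwemmer. Nonuniform line coverage from noisy scalar measurements. \emph{IEEE Transactions on Automatic Control}, 60(7), 2015. arXiv:1310.4188.
\bibitem{Cortes} J. Cort\'es, S. Mart\'inez, T. Karatas, and F. Bullo. Coverage control for mobile sensing networks. \emph{IEEE Transactions on Robotics and Automation}, 20, 2004.
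\bibitem{LO} N. E. Leonard and A. Olshevsky. Nonuniform coverage control on the line. \emph{IEEE Transactions on Automatic Control}, 58, 2013. arXiv:1104.0457.
\bibitem{Wei} L. Wei, A. McDonald, and V. Srivastava. Multi-robot Gaussian process estimation and coverage: A deterministic sequencing algorithm and regret analysis. arXiv:2101.04306, 2021.
\bibitem{Prajapat} M. Prajapat, M. Turchetta, M. N. Zeilinger, and A. Krause. Near-optimal multi-agent learning for safe coverage control. arXiv:2210.06380, 2022.
\bibitem{Zhang} R. Zhang, H. Ma, and N. Li. Multi-agent coverage control with transient behavior consideration. arXiv:2404.05995, 2024.
\bibitem{McDonald} A. McDonald, L. Wei, and V. Srivastava. Online estimation and coverage control with heterogeneous sensing information. arXiv:2106.14984, 2021.
\bibitem{Balzano} L. Balzano and R. Nowak. Blind calibration of sensor networks. In \emph{Proceedings of the International Conference on Information Processing in Sensor Networks}, 2007.
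\bibitem{Stankovic} M. S. Stankovi\'c, S. S. Stankovi\'c, K. H. Johansson, M. Beko, and L. M. Camarinha-Matos. On consensus-based distributed blind calibration of sensor networks. \emph{Sensors}, 18(11), 2018.
\bibitem{Barooah} P. Barooah and J. P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. \emph{IEEE Transactions on Information Theory}, 55(12), 2009.
\bibitem{Kuhn} J. R. Kuhn, H. Lin, and D. Loranz. Gain calibrating nonuniform image-array data using only the image data. \emph{Publications of the Astronomical Society of the Pacific}, 103, 1991.
\bibitem{Gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{Keskin} N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62, 2014.
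\bibitem{Ziemann} I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.
\bibitem{Simchowitz} M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. arXiv:2001.09576, 2020.
\bibitem{Liu} Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
\end{thebibliography}

\end{document}
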